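# Hybrid tree search on small quantum computers: an exact black-box criterion for speed-ups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer much smaller than a problem instance can sometimes accelerate a backtracking algorithm for it. Rennela, Brand, Laarman and Dunjko gave sufficient conditions for this. We give a condition that is both necessary and sufficient when the search tree is accessed as a black box with unknown edge labels. Consider a binary tree of depth at most $n$ with $T$ vertices, $N_m$ of which have a descendant $m$ levels below them. Up to factors polynomial in $n$, searching it with $m$ qubits and unlimited classical memory takes at least $N_m$ and at most $\sqrt{(N_m+1)T}$ queries. An exponentially large tree therefore admits a polynomial speed-up exactly when $N_m$ is polynomially smaller than $T$. The upper bound comes from one algorithm that knows nothing about the tree, while the lower bound holds even if its shape is known. We also show that the worst-case query complexity for trees with at most $T$ vertices is $\min\{T,\sqrt{T2^{n-m}}\}$, up to polynomial factors. For predicates given by circuits of size $O(n^{2-\delta})$ and $m$ linear in $n$, the upper bound holds with all ancillas counted, at a cost of a factor $2^{o(n)}$.

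## 1 Introduction

Qubits are likely to remain much scarcer than classical bits. It is therefore natural to ask what a device with $m=\kappa n$ qubits, for a small constant $\kappa$, can contribute to a problem with $n$ variables.

The hybrid divide-and-conquer method [2, 3] runs a classical recursion until the subproblems fit on the device. Rennela, Brand, Laarman and Dunjko [1] developed this method for general search trees and combined it with Montanaro's quantum backtracking [4]. Their main theorem [1, Theorem 3.1] guarantees a polynomial speed-up if three conditions hold: the delegated subtrees are exponentially large on average, the quantum subroutine is polynomially faster on them, and queries are efficient.

That theorem gives no information when the subtrees below the cut-off are few or small. It also leaves open whether a different use of the device could do better, for example one that interleaves classical and quantum steps throughout the tree [1, Section 5.2].

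Here we determine which trees admit a speed-up in the black-box setting. Our contributions are as follows.

- We replace the sufficient conditions of [1] by a **necessary and sufficient** one, valid for every shape of binary tree (Theorem 3.2). Necessity holds against all adaptive algorithms with $m$ qubits and unlimited classical memory.
- We give one algorithm that obtains a polynomial speed-up whenever any black-box algorithm does. It needs no cut-off points or size estimates, and it stops early if a solution occurs early.
- We prove that its run-time is optimal, up to polynomial factors, in the worst case for each tree size and for each list of subtree sizes. It is also optimal for each individual tree whose leaves all have depth $n$, provided query addresses are computed by polynomial-size circuits (Theorem 3.7).
- We derive threshold-free speed-ups from level sizes alone, and we account for the oracle's workspace when the predicate has circuits of size $O(n^{2-\delta})$ (Section 4).

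The closest algorithmic work besides [1] is that of Booth et al. [5], who apply quantum search to chunks of a tree and to subtrees truncated at a fixed depth. We use the same truncation. A chunk with few vertices may still have depth $n$, so limiting chunk sizes does not by itself limit the number of qubits. Other hybrid models restrict the coherent depth [6, 7] or the number of quantum queries [8]. We restrict neither.

Our quantum subroutine is a version of the walk of Belovs [9] and Montanaro [4]. Our lower bound combines the hybrid argument of Bennett et al. [10] with the dimension counting of [11, 12].

Section 2 sets up the model. Section 3 proves the criterion and the optimality results. Section 4 gives applications, and Section 5 discusses limitations. The space-efficient implementations are in the appendices.

## 2 Background

Throughout, $2\le m\le n$ unless stated otherwise, and logarithms are binary. The symbols $O^*,\Omega^*,\Theta^*$ hide factors polynomial in $n$, uniformly in the tree and in $m$.

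### 2.1 Search trees

A *search tree* is a nonempty prefix-closed set $\mathcal T\subseteq\{0,1\}^{\le n}$, of size $T$. Some of its leaves may be *marked* as solutions. The oracle $P(x)\in\{0,1\}^2$ reports whether $x\in\mathcal T$ and whether $x$ is marked. A string may list all values assigned so far, or only the guessed ones. These choices correspond to the natural and branching representations of [1], and our results apply to either tree.

Every vertex counts as its own descendant. The *height* $\operatorname{ht}(u)$ is the largest distance from $u$ to a descendant, and $T(u)$ is the number of descendants. The *effective tree* consists of the vertices that classical depth-first search visits up to and including the first marked leaf. If nothing is marked, it is all of $\mathcal T$.

A *relabelling* is a bijection of $\{0,1\}^{\le n}$ that preserves lengths and the prefix relation. It exchanges the edge labels $0$ and $1$ below some vertices and leaves the shape of a tree unchanged.

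### 2.2 Hybrid algorithms

An *$m$-qubit algorithm* has a quantum register of $m$ qubits and unlimited classical memory. Between queries it may apply any quantum operation, including partial measurements with finitely many outcomes. The outcomes form its *transcript*. By recording additional outcomes, we may assume that each outcome has one Kraus operator, so that the state conditioned on the transcript is pure.

Before each query, the transcript determines an *address map* $\alpha:\{0,1\}^{m-2}\to\{0,1\}^{\le n}$. The query is
$$|i,b\rangle\longmapsto|i,\ b\oplus P(\alpha(i))\rangle .$$
Its *support* is the image of $\alpha$, which has at most $2^m$ elements. Classical queries are also allowed and are counted. They have constant $\alpha$ and are answered on two extra wires that are measured immediately.

This is a query version of the adaptive QuNets of [1]. Since $\alpha$ is arbitrary, it even allows free coherent look-ups in classical tables. Our algorithm only needs maps that append a quantum suffix to a classical prefix. Its *time* counts queries, elementary gates and classical steps. The internal workspace of the oracle is not counted until Section 4.2.

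### 2.3 Quantifying speed-ups

**Definition 2.1.** Suppose the input is an unknown relabelling of $\mathcal T$ with an unknown set of marked leaves. Then $Q_m(\mathcal T)$ is the least worst-case number of queries with which an $m$-qubit algorithm decides whether a marked leaf exists, with error at most $1/3$. The algorithm may depend on $\mathcal T$.

The classical randomized complexity of this problem is $\Theta^*(T)$, because there are at least $T/(n+1)$ leaves. Following [1], a family of trees with $T\ge2^{\Omega(n)}$ has a *genuine speed-up* at $\kappa$ if $Q_{\lfloor\kappa n\rfloor}(\mathcal T)=O(T^{1-\epsilon})$ for some constant $\epsilon>0$. The speed-up is *threshold-free* if this holds at every $\kappa\in(0,1]$.

## 3 Hybrid divide-and-conquer for arbitrary trees

We first define a decomposition that depends only on the shape of the tree, and state the criterion. We then prove its two directions and identify cases in which the exponent is exact.

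### 3.1 Search tree structure

The *top tree* at scale $m$ is $\mathcal T_0=\{u:\operatorname{ht}(u)\ge m\}$. Removing it leaves subtrees $\mathcal T_1,\dots,\mathcal T_J$ of height less than $m$, which we call *pieces*. Writing $T_j$ for their sizes, define
$$N_m=|\mathcal T_0|,\qquad H_m(\mathcal T)=N_m+\sum_{j=1}^J\sqrt{T_j}.$$

The expression for $H_m$ is the one used in [1], but the cut is different. There, a vertex is delegated once its remaining instance is small. Here a piece may start at any depth, since a branch can die out while many variables are unassigned. Heights are not known in advance, so the algorithm has to discover this cut.

**Lemma 3.1.** For all $m\ge0$:

1. $J\le N_m+1$ and $H_m\le\min\{T,\ 2\sqrt{(N_m+1)T}\}$.
2. $H_0=T$ and $H_m\le3H_{m+1}$.

*Proof.* A prefix-closed set of $N_m\ge1$ binary strings has at most $N_m+1$ children outside itself. If $N_m=0$, then $J=1$. The bounds on $H_m$ follow from $\sqrt{T_j}\le T_j$, from $\sum_j\sqrt{T_j}\le\sqrt{JT}$, and from $N_m\le\sqrt{N_mT}$.

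At scale $0$ every vertex is in the top tree. When the scale drops from $m+1$ to $m$, each piece either stays intact, or gives its root to the top tree and splits into at most two pieces. Its contribution becomes at most $1+\sqrt{2T_j}\le3\sqrt{T_j}$. ∎

In particular, giving up $O(\log n)$ qubits costs only a polynomial factor.

### 3.2 The criterion for speed-ups

**Theorem 3.2.** In the black-box model of Section 2, the following hold.

1. *(Upper bound.)* There is an $m$-qubit algorithm, given only $n$, $m$ and the oracle, that finds a marked leaf or reports that none exists. On every search tree $\mathcal T$, with probability at least $9/10$, it is correct and stops in time
$$O^*(H_m(\mathcal T))\le O^*\Big(\sqrt{(N_m+1)T}\Big).$$
It uses polynomial classical space. The bound also holds with $\mathcal T$ replaced by its effective tree.
2. *(Lower bound.)* Every search tree satisfies
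$$Q_m(\mathcal T)\ge\frac{N_m}{1000\,n(n+1)}.$$
3. *(Criterion.)* A family with $T\ge2^{\Omega(n)}$ has a genuine speed-up at $\kappa$ **if and only if** $N_{\lfloor\kappa n\rfloor}=O(T^{1-\epsilon})$ for some $\epsilon>0$. The speed-up is threshold-free if and only if this holds for every $\kappa\in(0,1]$.

Part 3 follows from the other two. Stopping the algorithm at its time bound gives $Q_m=O^*(H_m)$, and polynomial factors in $n$ are $T^{o(1)}$.

To compare with [1, Theorem 3.1], note that its Grover and backtracking subroutines store at least one qubit per level. The subtrees delegated to them thus have height less than $m$, and the top tree of [1] contains ours. If those subtrees have average size $\Omega^*(2^{\lambda n})$ per leaf of the top tree, as assumed there, then $N_m=O^*(2^{-\lambda n}T)$. So that hypothesis implies ours. Section 4.1 shows that the converse fails.

### 3.3 Proof of the upper bound

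Fix $1\le d\le n$. Call a vertex *clear* if its height is less than $d$ and it has no marked descendant. The quantum device is used only to certify that vertices are clear. The following lemma is proved in Appendix A.

**Lemma 3.3.** For $u\in\mathcal T$ and an integer $1\le\tau\le2^{n+1}$, there is a procedure $\mathrm{Test}(u,\tau)$ using $d+O(\log n)$ qubits, polynomial classical space and time $O^*(\tau)$. Except with probability $2^{-5n}$:

- it rejects if $u$ is not clear;
- it accepts if $u$ is clear and $\tau\ge3\sqrt{(d+1)T(u)}$.

**Algorithm 1.** Run classical depth-first search. For each vertex $u$ on the current path, maintain the number $V(u)$ of its descendants visited so far. On visiting a new vertex, update these counters and do the following.

1. If the new vertex is marked, output it and stop.
2. Go down the current path from the root. At each $u$ for which $V(u)$ is a power of two, run $\mathrm{Test}(u,V(u))$.
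3. As soon as a test accepts, abandon the subtree at that $u$ and resume the search after it.

If the search ends without an output, report that nothing is marked.

*Proof of Theorem 3.2, part 1.* There are at most $(n+2)2^{n+1}$ tests, so all of them behave as in Lemma 3.3 with probability at least $9/10$. Assume that they do.

Let $V$ be the total number of visited vertices. The parameters of the tests at $u$ are distinct powers of two, so they sum to at most twice the final value of $V(u)$. Moreover $\sum_uV(u)\le(n+1)V$. The run-time is therefore $O^*(V)$.

No subtree containing a marked leaf is abandoned. Hence the algorithm stays inside the effective tree, and it finds the first marked leaf if there is one. Let $\pi$ be the path to that leaf, or the empty set if nothing is marked. If a visited vertex is outside $\pi$, its entire subtree is unmarked and belongs to the effective tree.

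Decompose either $\mathcal T$ or its effective tree at scale $d$, and consider a piece of size $T_j$. It contains at most $d$ vertices of $\pi$. Removing them leaves at most $d+1$ subtrees, each of which is either never entered or has a clear root $u$. For such a root, the test accepts no later than the first power of two that is at least $3\sqrt{(d+1)T(u)}$. Thus
$$V(u)\le6\sqrt{(d+1)T_j}.$$
Summing over the pieces and adding the top tree gives $V=O(n^{3/2}H_d)$.

Choose $d=m-O(\log n)$ so that the test fits in $m$ qubits. Lemma 3.1 gives $H_d=O^*(H_m)$. If no $d\ge1$ fits, then $m=O(\log n)$, and classical search suffices because $H_0\le3^mH_m$. ∎

Ambainis and Kokainis [13] obtained bounds in terms of the effective tree through tree size estimation. Algorithm 1 does not need that subroutine.

### 3.4 Proof of the lower bound

Consider a leaf $m$ levels below a known vertex. After a random relabelling, its address has $m$ unknown bits. A support of size $2^m$ then contains about one such leaf, however many there are in the tree.

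The difficulty is that the algorithm can learn addresses, fully or partly, and store them classically. We show that a short computation cannot learn enough for most leaves to appear in many supports.

**Proposition 3.4.** Let $v_1,\dots,v_K\in\mathcal T$, with none a descendant of another. Suppose that each $v_j$ has a nonempty set $L_j$ of leaves at distance exactly $h_j$ below it, and that
$$2^{h_j}|L_j|\ge2^m.$$
Then $Q_m(\mathcal T)\ge K/(1000n)$.

This implies part 2 of Theorem 3.2. Some level contains at least $N_m/(n+1)$ vertices of the top tree. Take these as the $v_j$, and let $L_j$ consist of one deepest leaf below $v_j$.

We need two lemmas. The first is the hybrid argument [10], applied conditionally on the transcript. Let $q_t(x)$ be the total squared amplitude on indices with address $x$ just before query $t$, in the normalized state given the transcript. Then $\sum_xq_t(x)=1$, and $q_t$ vanishes outside the support $S_t$ of that query.

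**Lemma 3.5.** If the oracles $P$ and $P'$ differ only at $x$, the output distributions of an algorithm on them have total variation distance at most
$$2\,\mathbb E\sum_t\sqrt{q_t(x)},$$
where the expectation is over the run on $P$.

*Proof.* Let experiment $t$ answer the first $t$ queries with $P$ and the remaining ones with $P'$. Experiments $t-1$ and $t$ agree until query $t$. Given the transcript at that point, the two versions of this query produce unit vectors at distance at most $2\sqrt{q_t(x)}$, which also bounds their trace distance. All later operations are the same. Average over transcripts and sum over $t$. ∎

The second lemma uses dimension counting, as in [11, 12], to limit how strongly a transcript can depend on the input.

**Lemma 3.6.** Run a $Q$-query algorithm on a random oracle $P_g$, where $g$ ranges over a finite probability space, and let $\sigma$ be its transcript. Let $\mathcal E$ be a set of pairs such that $\Pr_g[(g,\sigma_0)\in\mathcal E]\le\beta$ for every fixed $\sigma_0$. Then
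$$\Pr[(g,\sigma)\in\mathcal E]\le\tfrac1{100}+100\cdot2^{(n+3)Q}\beta .$$

*Proof.* Pad every run to exactly $Q$ queries. Each entry of a query matrix is a linear combination of the indicators $[P_g(x)=b]$, of which there are fewer than $2^{n+3}$. For a fixed transcript, all other operators are independent of $g$. So each coordinate of the unnormalized final state, as a function of $g$, lies in the span of the products of $Q$ indicators. This space does not depend on the transcript and has dimension $D\le2^{(n+3)Q}$.

Choose a basis $e_1,\dots,e_D$ that is orthonormal for the distribution of $g$. Put $\Gamma(g)=\sum_i|e_i(g)|^2$, so that $\mathbb E\,\Gamma=D$. By Cauchy–Schwarz, every $f$ in the space satisfies $|f(g)|^2\le\Gamma(g)\,\mathbb E|f|^2$. Summing over the coordinates of the final state gives
$$\Pr[\sigma=\sigma_0\mid g]\le\Gamma(g)\Pr[\sigma=\sigma_0].$$
By Markov's inequality, $\Gamma(g)>100D$ with probability at most $1/100$. By the displayed inequality, the remaining values of $g$ contribute at most $100D\beta$ to the probability of $\mathcal E$. ∎

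*Proof of Proposition 3.4.* At least one query is necessary. Suppose that a correct algorithm makes $Q$ queries, where $1\le Q\le K/(1000n)$.

Choose $g$ by applying independent, uniformly random relabellings below the vertices $v_j$. Let $P_g$ describe $g(\mathcal T)$ with nothing marked. Choose $j$ uniformly, and then choose a *target* $x$ uniformly from $g(L_j)$. Let $P_{g,x}$ describe the same tree with $x$ marked.

*Step 1: most targets appear in few supports.* Let $X_j$ be the set of all extensions of $v_j$ by $h_j$ bits. These sets are disjoint. A transcript determines the counts $c(y)=|\{t:y\in S_t\}|$, and these satisfy $\sum_yc(y)\le Q2^m$. Call $y\in X_j$ *frequent* if
$$c(y)>\theta_j:=\frac{100\,Q\,2^m}{K\,2^{h_j}}.$$
Let $Z_j$ be the fraction of $g(L_j)$ that is frequent.

First fix a transcript and draw $g$ independently of it. The variables $Z_j\in[0,1]$ are then independent, and each leaf of $L_j$ has a uniformly distributed image in $X_j$. Hence
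$$\sum_j\mathbb E Z_j\le\sum_j\frac{1}{2^{h_j}\theta_j}\sum_{y\in X_j}c(y)\le\frac K{100}.$$
Since $2^z\le1+z$ on $[0,1]$, we have $\mathbb E\,2^{\sum_jZ_j}\le e^{K/100}$. Therefore
$$\Pr\Big[\sum_jZ_j\ge K/20\Big]\le e^{K/100}2^{-K/20}\le2^{-K/30}.$$

Now let the transcript come from the actual run on $P_g$. By Lemma 3.6, the same event has probability at most
$$\tfrac1{100}+100\cdot2^{(n+3)Q-K/30}\le\tfrac2{100}.$$
In this run, the target is thus frequent with probability at most $1/20+2/100=0.07$.

*Step 2: the other targets are rarely noticed.* Fix $g$, $j$ and $x$. Modify the algorithm so that it aborts just before any query that would raise the number of supports containing $x$ above $\theta_j$.

On $P_g$, the modified algorithm aborts exactly when $x$ would have been frequent. It therefore answers "nothing marked" with probability at least $2/3-\Pr[x\text{ frequent}]$. On $P_{g,x}$, it gives that answer with probability at most $1/3$.

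At most $\theta_j$ of its queries have $q_t(x)\ne0$. Put $q(x)=\sum_{t=1}^Qq_t(x)$, computed in the unmodified run on $P_g$. Apply Lemma 3.5 and Cauchy–Schwarz, and then average over $g$, $j$ and $x$. This gives
$$\tfrac13-0.07\le2\,\mathbb E\sqrt{\theta_jq(x)}\le2\sqrt{\mathbb E[\theta_jq(x)]}.$$

The hypothesis on $L_j$ gives $\theta_j/|L_j|\le100Q/K$. Also $\sum_yq(y)=Q$ in every run. Consequently
$$\mathbb E[\theta_jq(x)]=\mathbb E_{g,\sigma}\Big[\frac1K\sum_j\frac{\theta_j}{|L_j|}\sum_{y\in g(L_j)}q(y)\Big]\le\frac{100Q^2}{K^2}.$$
So $1/3-0.07\le20Q/K\le0.01$, a contradiction. ∎

This completes the proof of Theorem 3.2.

### 3.5 Cases with an exact exponent

By Theorem 3.2, the best speed-up factor for any tree lies between $\sqrt{T/(N_m+1)}$ and $T/(N_m+1)$, up to polynomial factors. In the following cases, Algorithm 1 has exactly the optimal exponent.

**Theorem 3.7.** In the black-box model of Section 2, the following hold.

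1. *(Given subtree sizes.)* For every $\mathcal T$ there is a search tree $\mathcal T^*$ with the same top tree at scale $m$, and with piece sizes $T_j/2\le T_j^*\le mT_j$, such that $Q_m(\mathcal T^*)=\Theta^*(H_m(\mathcal T))$.
2. *(Given total size.)* For $n+1\le M\le2^n$,
$$\max_{|\mathcal T|\le M}Q_m(\mathcal T)=\Theta^*\Big(\min\big\{M,\ \sqrt{M\,2^{n-m}}\big\}\Big).$$
3. *(Every balanced tree.)* Suppose that all leaves of $\mathcal T$ have depth $n$. An algorithm for the problem of Definition 2.1 whose supports come from a fixed family of at most $2^r$ sets needs $\Omega^*(H_m(\mathcal T)/\sqrt{r+2})$ queries. In particular, $\Omega^*(H_m(\mathcal T))$ queries are needed if address maps are computed by polynomial-size circuits.

*Proof.* For $0\le a\le h$, let $B(a,h)$ be the complete binary tree of height $a$ with each leaf extended by a path to depth $h$. Its size lies between $2^a$ and $(h+1)2^a$. A vertex at depth $i\le a$ has $2^{a-i}$ leaves at distance $h-i$. It satisfies the hypothesis of Proposition 3.4 whenever
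$$2i\le a+h-m.\tag{1}$$

*Part 1.* Replace piece $j$ by $B(a_j,m-1)$, where $a_j=\lfloor\log T_j\rfloor\le m-1$. The depth remains at most $n$, because top vertices have depth at most $n-m$. The top tree is unchanged, because every top vertex lies strictly above the root of a piece. The stated size bounds hold, and Theorem 3.2 gives the upper bound on $Q_m(\mathcal T^*)$.

In each piece with $T_j\ge2$, select all vertices at relative depth $\lfloor(a_j-1)/2\rfloor$. They satisfy (1), and there are at least $2^{a_j/2-1}\ge\sqrt{T_j}/3$ of them. Proposition 3.4 gives
$$Q_m(\mathcal T^*)=\Omega^*\Big(\sum_{j:\,T_j\ge2}\sqrt{T_j}\Big).$$
The other terms of $H_m(\mathcal T)$ sum to at most $2N_m+1$. This is $O^*(Q_m(\mathcal T^*))$ by Theorem 3.2 and $Q_m\ge1$.

*Part 2.* The upper bound follows from Theorem 3.2, Lemma 3.1 and $N_m+1\le2^{n-m+1}$. For the lower bound, take $B(a,n)$ with $a=\lfloor\log(M/(n+1))\rfloor$. Apply Proposition 3.4 to its $2^i$ vertices at depth $i=\min\{a,\lfloor(a+n-m)/2\rfloor\}$.

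*Part 3.* Let $v_1,\dots,v_K$ be the vertices at depth $n-m$, and let $L_j$ contain all leaves below $v_j$. Put $\Lambda=\sum_j\sqrt{|L_j|}$. We have $N_m\le(n+1)K$, and each $v_j$ carries at most two pieces, of size at most $m|L_j|$ each. Thus $H_m=O(n\Lambda)$.

Choose $g$ as in the proof of Proposition 3.4. For a possible support $S$, put
$$Y_S=\sum_j\frac{|S\cap g(L_j)|}{|L_j|}.$$
This is a sum of independent variables in $[0,1]$, with mean at most $|S|2^{-m}\le1$. Hence $\mathbb E\,2^{Y_S}\le e$ and $\Pr[Y_S\ge r+2]<2^{-r}$. By the union bound, we can fix $g$ so that $Y_S<r+2$ for every possible support.

Mark one leaf, choosing $x\in g(L_j)$ with probability $\mu(x)=1/(\Lambda\sqrt{|L_j|})$. For every query, Cauchy–Schwarz gives
$$\sum_x\mu(x)\sqrt{q_t(x)}\le\Big(\sum_{x\in S_t}\mu(x)^2\Big)^{1/2}=\frac{\sqrt{Y_{S_t}}}{\Lambda}.$$
Averaging Lemma 3.5 over $x$ yields $1/3\le2Q\sqrt{r+2}/\Lambda$. ∎

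By part 2, worst-case trees of size $2^{\gamma n}$, with $0<\gamma\le1$, admit a genuine speed-up exactly when $\kappa>1-\gamma$. This is the threshold encountered in [1, Section 4.2] for the natural representation of PPSZ. No black-box method that relies only on the tree size can lower it.

## 4 Hybrid speed-ups in concrete settings

### 4.1 Threshold-free speed-ups from level sizes

Analyses of backtracking often estimate the number of vertices on each level. This information can be enough to verify our criterion.

**Corollary 4.1.** Let $f:[0,1]\to[0,1]$ be continuous, with maximum $f^*>0$. Suppose that a family of trees has at most $2^{nf(\ell/n)+o(n)}$ vertices at depth $\ell$, uniformly in $\ell$, and that $T\ge2^{f^*n-o(n)}$. Put
$$f_\kappa=\max_{0\le x\le1-\kappa}\ \min_{x\le y\le x+\kappa}f(y).$$
With $\lfloor\kappa n\rfloor$ qubits and oracle access, Algorithm 1 runs in time $2^{(f^*+f_\kappa)n/2+o(n)}$. If there is no interval of positive length on which $f$ equals $f^*$, the speed-up is threshold-free.

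*Proof.* Distinct top vertices at depth $\ell$ have distinct descendants at every depth from $\ell$ to $\ell+m$. Their number is therefore at most the smallest of these level sizes. Uniform continuity gives $N_m\le2^{f_\kappa n+o(n)}$, and Theorem 3.2 gives the run-time. The maximum defining $f_\kappa$ is attained, so $f_\kappa=f^*$ only if $f=f^*$ on an interval of length $\kappa$. ∎

No regularity within a level is required. The corollary covers trees that are widest in the middle and die out before depth $(1-\kappa)n$. On such trees, a cut-off based on the number of unassigned variables delegates nothing.

It also covers the example used in [1, Section 3.1] to show how the method there can fail. This is a complete tree of height $n/2$ with a second copy attached at one leaf. For $m\le n/2$ it has $T=\Theta(2^{n/2})$ and $N_m=O(2^{n/2-m}+n)$. Algorithm 1 searches it in time $O^*(2^{(n-m)/2})$.

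### 4.2 Counting the workspace of the predicate

By Lemma 3.1, reserving $w$ of the qubits for the oracle multiplies our query bound by at most $3^w$. Sublinear workspace and subexponential query time are therefore affordable. Williams's space-efficient circuit evaluation [14] and the reversible simulation of Lange, McKenzie and Tapp [15] provide both for a large class of predicates. Appendix B proves the next two statements.

**Proposition 4.2.** Fix $\delta>0$ and $\kappa\in(0,1]$. Suppose that $P$ is given by a Boolean circuit of fan-in two and size $O(n^{2-\delta})$. Then $\mathcal T$ can be searched with bounded error in time $2^{o(n)}H_m(\mathcal T)$, using $m=\lfloor\kappa n\rfloor$ qubits including all ancillas.

As an illustration, consider PPSZ [16]. It processes the variables in random order and guesses a value unless some set of at most $s$ clauses implies one.

**Corollary 4.3.** Fix $k$, $s$ and $\gamma\le1$. Suppose that, on every uniquely satisfiable $k$-CNF formula with $n$ variables, PPSZ makes at most $\gamma n$ guesses in expectation on the path to the solution. Then, for fixed $0<\kappa\le\gamma$ and $\epsilon>0$, sparsification followed by hybrid PPSZ search solves these formulas with bounded error, using $\lfloor\kappa n\rfloor$ qubits and time $O(2^{(\gamma-\kappa/2+\epsilon)n})$.

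Thus, for uniquely satisfiable formulas, a threshold-free improvement on the PPSZ bound needs neither the index-width nor the variable-order hypothesis of [1, Theorem 4.3]. We do not claim a best run-time for $k$-SAT: classical $2^{o(n)}$-time algorithms were announced in October 2026 (see [17] for an account). Those algorithms use the formula itself and do not affect the black-box results of Section 3.

## 5 Discussion

In the black-box model, interleaving classical and quantum computation in more elaborate ways does not enlarge the class of trees with a genuine speed-up. Algorithm 1 already obtains one whenever it exists. Two limitations remain.

First, we have not determined the exponent for every individual tree. An algorithm that knows an unbalanced shape can beat $H_m$. For example, let $4\le m\le n/2$ and start with a complete tree of height $n-m$. Give each of its leaves two children. One starts a path down to depth $n$, and the other is the root of a complete tree of height $\lfloor m/2\rfloor$.

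The paths can be followed classically in $O^*(2^{n-m})$ queries. All other leaves have depth $n-m+1+\lfloor m/2\rfloor$. Grover search over all strings of that length, in batches of $2^{m-2}$, has the same cost. So $Q_m=\Theta^*(N_m)$ for this tree, although $H_m=\Theta^*(2^{m/4}N_m)$. Together with Theorem 3.7, this shows that both bounds of Theorem 3.2 are attained.

Second, the lower bounds concern a given oracle. With access to the instance, one may be able to pass to a better tree, for example by computing forced moves in little space and omitting them from the labels. Corollary 4.3 does this. Theorem 3.2 identifies the trees for which a speed-up requires such additional information.

## Appendix A. Proof of Lemma 3.3

The walk and its two witness vectors are unweighted versions of those in [4, 9]. We implement the walk in place and use Hadamard tests instead of phase estimation.

### A.1 The walk operator

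Let $\mathcal S=\{y\in\{0,1\}^{\le d}:uy\in\mathcal T\}$, whose root is the empty string $\varnothing$. *Flag* $y\in\mathcal S$ if $|y|=d$ or $uy$ is marked. Then $u$ is clear exactly when nothing is flagged.

For unflagged $y\in\mathcal S$, let $|\psi_y\rangle$ be the normalized uniform superposition of $y$ and its children in $\mathcal S$. Vectors whose centres have the same depth parity have disjoint supports. Summing over unflagged vertices, define
$$R_A=I-2\sum_{|y|\text{ even}}|\psi_y\rangle\langle\psi_y|,\qquad R_B=I-2\sum_{|y|\text{ odd}}|\psi_y\rangle\langle\psi_y|.$$
Put $W=R_BR_A$ and
$$p=\Big\|\frac1\tau\sum_{t=0}^{\tau-1}W^t|\varnothing\rangle\Big\|^2.$$

Suppose that some $z$ is flagged. Let $|\phi\rangle=\sum_y(-1)^{|y|}|y\rangle$, where $y$ ranges over the prefixes of $z$, including $z$. The support of each $|\psi_y\rangle$ either misses this path or meets it in two consecutive vertices. So $|\phi\rangle$ is orthogonal to every $|\psi_y\rangle$ and is fixed by $W$. Since $\langle\phi|\varnothing\rangle=1$ and $\|\phi\|^2\le d+1$, we obtain
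$$p\ge\frac1{d+1}.$$

Suppose instead that nothing is flagged, and let $|\eta\rangle=\sum_{y\in\mathcal S}|y\rangle$. The supports with even centres partition $\mathcal S$, and those with odd centres partition $\mathcal S\setminus\{\varnothing\}$. Hence $R_A|\eta\rangle=-|\eta\rangle$ and $W|\eta\rangle=|\eta\rangle-2|\varnothing\rangle$. The sum defining $p$ telescopes:
$$p=\frac{\|(I-W^\tau)\eta\|^2}{4\tau^2}\le\frac{T(u)}{\tau^2}.$$
For $\tau\ge3\sqrt{(d+1)T(u)}$, this is at most $1/(9(d+1))$.

### A.2 Estimating $p$

Choose $t,t'$ independently and uniformly from $\{0,\dots,\tau-1\}$ on the classical computer. Perform a Hadamard test of $W^{|t-t'|}$ on $|\varnothing\rangle$. The outcome, read as $\pm1$, has mean $p$.

By Hoeffding's inequality, $O(d^2n)$ repetitions estimate $p$ to within $1/(4(d+1))$, except with probability $2^{-5n}$. Accept if the estimate is below $1/(2(d+1))$. This has the required behaviour, and it uses one control qubit and $O^*(\tau)$ steps of the walk.

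### A.3 Implementing the walk in place

Store $y$ as the integer with binary expansion $1y$, in $d+2$ qubits. Its length can be computed reversibly with $O(\log n)$ ancillas. Appending or removing its last bit is a shift.

To apply $R_A$, record the parity of $|y|$ in one extra qubit. If it is odd, move the last bit of $y$ into a second extra qubit. The main register now holds a string $c$ of even length, and the two extra qubits identify $y$ within $\{c,c0,c1\}$.

Query $uc$, $uc0$ and $uc1$, treating strings longer than $n$ as absent, and test whether $|c|=d$. The results determine which of constantly many reflections to apply to the two extra qubits. If $c$ is absent or flagged, apply the identity. Then uncompute the results and undo the change of encoding.

The circuit for $R_B$ exchanges the parities and leaves $\varnothing$ fixed. Both circuits use $d+O(\log n)$ qubits, $O(1)$ queries and polynomially many gates. Controlled versions only need a control on the two-qubit reflection. Approximating these reflections to precision $2^{-Cn}$ over a finite gate set, for a large constant $C$, adds polynomial overhead and negligible bias. ∎

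## Appendix B. Reversible evaluation of the predicate

### B.1 Proof of Proposition 4.2

Williams [14] proves that a bounded fan-in circuit of size $S$ can be evaluated in workspace $\sqrt S\,\operatorname{polylog}S$, with the circuit and its input read-only. Each bit of $P(uy)$ can therefore be computed in space $w=o(n)$, where we may take $w\ge\log n$. The circuit and the prefix $u$ are classical, and $y$ is in the quantum register.

We use the Euler tour construction of [15]. Give the machine a clock and a unique accepting configuration. For each $y$, its $2^{O(w)}$ configurations form a forest of bounded degree. The machine accepts exactly when the initial and accepting configurations lie in the same component.

One step of the Euler tour is a permutation of the pairs consisting of a configuration and an incident edge. At any given pair, this permutation and its inverse depend on only $O(1)$ bits of $y$. Each can thus be computed into a fresh register by a table of $2^{O(w)}$ multi-controlled NOT gates. To apply a step in place, compute the successor, erase the old pair using the inverse, and swap the registers.

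Starting at the initial configuration, apply $2^{O(w)}$ steps, enough to cover any component, and count the visits to the accepting configuration. Copy out whether the count is nonzero, and reverse the computation.

This implements a query with $O(w)$ ancillas in time $2^{O(w)}=2^{o(n)}$, including the time to generate the circuit. Run Algorithm 1 on the remaining $m-O(w)$ qubits. By Lemma 3.1, this costs a further factor $3^{O(w)}=2^{o(n)}$. ∎

### B.2 Proof of Corollary 4.3

Put $\eta=\epsilon/3$. The sparsification lemma [18, 19] writes a $k$-CNF formula, in time $O^*(2^{\eta n})$, as a disjunction of at most $2^{\eta n}$ $k$-CNF formulas on the same variables, in each of which every variable occurs $O_{k,\eta}(1)$ times. At least one of them has the original solution as its unique solution.

For each formula, choose a random variable order and put $b=\min\{n,\lceil(\gamma+\eta)n\rceil\}$. If the formula is satisfiable, Markov's inequality shows that its solution needs at most $b$ guesses with probability at least $\eta/(\gamma+\eta)$.

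Decode $a\in\{0,1\}^b$ by running PPSZ with the successive bits of $a$, padded by zeros, as guesses. When testing a variable for implication, use only connected sets of at most $s$ clauses that contain it, and resolve conflicting implications by a fixed rule. Along the path to the solution this agrees with PPSZ, because the restricted formula is satisfiable there, so a minimal implying set is connected and contains the variable. Since occurrences are bounded, each implication test is a function of $O(1)$ earlier values.

The decoder has a circuit of size $O(n^{3/2}\log n)$. Process the variables in blocks of $\lceil\sqrt n\rceil$. Before each block, load the next $\lceil\sqrt n\rceil$ unused guesses into a buffer, using a shifter of size $O(n\log n)$. Each variable then needs one implication test, one conditional shift of the buffer and one counter update, which together take $O(\sqrt n)$ gates.

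Take the complete binary tree of height $b$, and mark a leaf if its decoded assignment satisfies the formula. Checking this adds $O(n)$ gates. As $m\le b$, this tree has $H_m=O(2^{b-m/2})$. Apply Proposition 4.2 to a sufficiently large constant number of orders for each formula. Stop each run at its time bound and verify any output classically. The total time is
$$2^{\eta n}\cdot2^{(\gamma+\eta-\kappa/2)n+o(n)}=O\big(2^{(\gamma-\kappa/2+\epsilon)n}\big).\qquad∎$$
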